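# Stochastic Complexity of Convex Penalties via Randomly Weighted Lassos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the normalizing factor of the luckiness normalized maximum likelihood (LNML) code length depends on the shape of the penalty in linear regression. The known analytic upper bounds (uLNML) for ridge regression and for the lasso contain the same determinant. We show that an exact identity lies behind this. For every design and every log-concave noise, the normalizing factor of a separable, even, convex penalty equals the expected normalizing factor of a lasso with independent random weights. The identity gives a necessary and sufficient condition for one penalty to be less complex than another in all regression problems. It also gives a new uLNML that needs neither smoothness nor strong convexity. For the lasso with Gaussian noise and $p$ features, this bound is the smallest of its form, and it exceeds LNML by at most $p/(2e)$ for all designs and weights. The constant $1/(2e)$ is optimal to within 0.5%.

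## 1 Introduction

Regression models with redundant parameters need a penalty, and the penalty has to be chosen from data. The minimum description length (MDL) principle suggests choosing the one with the shortest LNML code length (Grünwald 2007). This code length is the minimum of the penalized loss plus the logarithm of a normalizing factor $Z$. The factor measures the complexity of the regularized model and enters bounds on its excess risk (Grünwald and Mehta 2017). It is an integral, over all data, of the value of an optimization problem, and is rarely available in closed form.

Miyaguchi and Yamanishi (2018) made high-dimensional penalty selection practical by replacing $Z$ with an analytic upper bound. Consider Gaussian regression with design $X\in\mathbb R^{n\times p}$, and put $H=X^\top X$. For the ridge penalty $\frac12\sum_j\mu_j\theta_j^2$ and the lasso penalty $\sum_j\lambda_j|\theta_j|$, their theorem gives the respective bounds
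$$
\det\big(I+H\operatorname{diag}(\mu)^{-1}\big)^{1/2},\qquad
(2e/\pi)^{p/2}\det\big(I+H\operatorname{diag}(\lambda)^{-2}\big)^{1/2}. \tag{1}
$$
The first is exact. The second comes from majorizing the absolute value by a parabola. It is not covered by their gap guarantee, which assumes a quadratic penalty and a strongly convex loss. The resemblance between the two expressions raises three questions.

- Q1) Is the shared determinant an artifact of the majorization, or are the exact normalizing factors related?
- Q2) When is one penalty less complex than another, whatever the design?
- Q3) What is the best determinant bound for the lasso, and how far can it be from LNML?

For Question (Q1), we show that the ridge determinant is exactly the average of the lasso normalizing factor over Rayleigh-distributed weights. Every even convex penalty has such a representation, with a weight distribution that depends on neither the design nor the noise.

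For Question (Q2), we reduce the comparison to an inequality between one-dimensional integrals. We also show that, under Gaussian noise, the lasso is the least complex of all even penalties $\phi$ with $\phi(0)=0$ and a given value of $\int e^{-\phi}$, convex or not.

For Question (Q3), the best bound is $\det(I+\frac2\pi H\operatorname{diag}(\lambda)^{-2})^{1/2}$. Its gap is at most $p/(2e)$. When $p/n$ is an integer of at least three, its worst-case gap is exactly $\frac n2\log\frac pn$.

Section 2 proves these results. Section 3 gives examples, including a consequence for projections of $\ell_q$ balls. Section 4 treats the minimization of the new bound. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Method: Lasso Representation of LNML

We first fix the setting and prove the representation. We then use it to compare penalties, and finally derive the upper bound and its gap.

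### 2.1 Preliminary: LNML for Penalized Regression

Let $y=X\theta+\xi\in\mathbb R^n$, where $X$ has columns $x_1,\dots,x_p$. No condition is placed on $n$, $p$ or the rank of $X$. The noise $\xi$ has density $e^{-\rho}$ for a convex function $\rho:\mathbb R^n\to\mathbb R$. By *Gaussian noise* we mean $\mathcal N(0,I_n)$. For $S\subset\{1,\dots,p\}$, $H_S$ is the corresponding principal submatrix of $H$, with $\det H_\emptyset=1$.

For the penalty $\sum_j\phi_j(\theta_j)$, define
$$
F(y)=\inf_{\theta\in\mathbb R^p}\Big\{\rho(y-X\theta)+\sum_{j=1}^p\phi_j(\theta_j)\Big\},\qquad
Z(\phi_1,\dots,\phi_p)=\int_{\mathbb R^n}e^{-F(y)}dy .
$$
The LNML code length is $\mathcal L(y)=F(y)+\log Z$. We write $Z_{\rm las}(\lambda)$ for the case $\phi_j(t)=\lambda_j|t|$ with $\lambda_j>0$.

**Definition 1 (Convex penalties).** Let $\mathcal C$ be the set of even convex functions $\phi:\mathbb R\to[0,\infty)$ that vanish exactly at $0$. The *volume* of $\phi$ is $v(\phi)=\int_{\mathbb R}e^{-\phi}$. We call $\phi\in\mathcal C$ *subquadratic* if $\phi(t)/t^2$ is nonincreasing on $(0,\infty)$.

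The function $\rho$ and the members of $\mathcal C$ grow at least linearly at infinity. Hence $F$ is finite, convex and of at least linear growth, and $Z<\infty$. We identify $\phi\in\mathcal C$ with its restriction to $[0,\infty)$, which is an increasing bijection of that half-line. Its inverse is denoted by $\phi^{-1}$ and its right derivative by $\phi'$.

### 2.2 Random Slopes

**Definition 2 (Random slope).** Let $\eta$ be exponentially distributed with mean one. The *random slope* of $\phi\in\mathcal C$ is
$$
\Lambda_\phi=\phi'\big(\phi^{-1}(\eta)\big)\in(0,\infty).
$$

The random slope of $\lambda|t|$ is the constant $\lambda$. That of $\mu t^2/2$ is $\sqrt\mu\,R$, where $R=\sqrt{2\eta}$ has the Rayleigh density $re^{-r^2/2}$. Random slopes that appear in the same expression are always taken to be independent.

The definition is useful because it turns infimal convolution into a minimum of independent variables. For $t\ge0$, put $(\phi\,\square\,\psi)(t)=\min_{0\le s\le t}\{\phi(s)+\psi(t-s)\}$. This is again a member of $\mathcal C$.

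**Lemma 1 (Calculus of random slopes).** For $\phi,\psi\in\mathcal C$,
$$
\int_0^\infty e^{-\phi}=\mathbb E\,\Lambda_\phi^{-1},\qquad
\Lambda_{\phi\square\psi}\overset{d}{=}\min\{\Lambda_\phi,\Lambda_\psi\}.
$$

*Proof.* The first identity is the substitution $s=\phi(t)$.

For the second, fix $u>0$. If $u<\sup\phi'$, let $t_\phi$ be the largest minimizer of $\phi(t)-ut$ on $[0,\infty)$. Then $\phi'\le u$ to the left of $t_\phi$ and $\phi'>u$ to its right, so
$$
\mathbb P(\Lambda_\phi>u)=\mathbb P\big(\eta>\phi(t_\phi)\big)=e^{-\phi(t_\phi)} .
$$
If $u\ge\sup\phi'$, this probability is zero.

Let $\chi=\phi\,\square\,\psi$, and suppose first that $u<\min\{\sup\phi',\sup\psi'\}$. We have
$$
\chi(t)-ut=\min_{t_1+t_2=t,\ t_1,t_2\ge0}\big\{\phi(t_1)-ut_1+\psi(t_2)-ut_2\big\}.
$$
The largest minimizer of the left side is therefore $t_\chi=t_\phi+t_\psi$, and $\chi(t_\chi)=\phi(t_\phi)+\psi(t_\psi)$. It follows that
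$$
\mathbb P(\Lambda_\chi>u)=\mathbb P(\Lambda_\phi>u)\,\mathbb P(\Lambda_\psi>u).
$$
If instead $u\ge\sup\phi'$, say, then $\chi(t)\le\phi(t)\le ut$ for all $t\ge0$. Convexity gives $\sup\chi'\le u$, so both sides vanish. ∎

Slicing the data space along one feature reduces the general problem to this lemma.

**Lemma 2 (Dependence on one penalty).** Fix $X$, $\rho$, an index $j$, and $\phi_k\in\mathcal C$ for $k\ne j$. There exist $\beta\ge0$ and a positive measure $\nu$ on $(0,\infty)$ such that, for all $\phi_j\in\mathcal C$,
$$
Z(\phi_1,\dots,\phi_p)=\beta+\int\mathbb E\max\{u,\Lambda_{\phi_j}^{-1}\}\,\nu(du). \tag{2}
$$

*Proof.* If $x_j=0$, take $\nu=0$. Otherwise, let $G$ be the function $F$ of the model with feature $j$ deleted, so that $F(y)=\min_t\{G(y-tx_j)+\phi_j(t)\}$.

Fix $z\perp x_j$ and put $M(s)=G(z+sx_j)$. This function is finite, convex and coercive, so it attains its minimum $M_*$ exactly on a compact interval $[a,b]$. Its two branches
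$$
M_+(t)=M(b+t)-M_*,\qquad M_-(t)=M(a-t)-M_*\qquad(t\ge0)
$$
belong to $\mathcal C$.

Now $F(z+sx_j)=\min_t\{M(s-t)+\phi_j(t)\}$, which equals $M_*$ for $s\in[a,b]$. For $s>b$, a negative $t$ is no better than $t=0$, and a value $t>s-b$ is no better than $t=s-b$. Hence
$$
F(z+sx_j)=M_*+(M_+\square\,\phi_j)(s-b)\qquad(s>b).
$$
The case $s<a$ is symmetric because $\phi_j$ is even. By Lemma 1,
$$
\int_{\mathbb R}e^{-F(z+sx_j)}ds=e^{-M_*}\Big[b-a+\sum_{\pm}\mathbb E\max\{\Lambda_{M_\pm}^{-1},\Lambda_{\phi_j}^{-1}\}\Big].
$$
The quantities $M_*,a,b$ and the laws of $\Lambda_{M_\pm}$ are Borel functions of $z$ and do not depend on $\phi_j$. Multiplying by $\|x_j\|$ and integrating over $z\in x_j^\perp$ gives (2). ∎

We can now state the main theorem.

**Theorem 1 (Lasso representation).** For every design, every noise as in Section 2.1, and all $\phi_1,\dots,\phi_p\in\mathcal C$,
$$
Z(\phi_1,\dots,\phi_p)=\mathbb E\,Z_{\rm las}(\Lambda_{\phi_1},\dots,\Lambda_{\phi_p}).
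$$

*Proof.* For $\phi_1=\lambda|\cdot|$, the right side of (2) with $j=1$ is $\beta+\int\max\{u,\lambda^{-1}\}\,\nu(du)$. Averaging over $\lambda=\Lambda_{\phi_1}$ and using Tonelli's theorem, we obtain
$$
Z(\phi_1,\phi_2,\dots,\phi_p)=\mathbb E\,Z(\Lambda_{\phi_1}|\cdot|,\phi_2,\dots,\phi_p).
$$
Since $\Lambda_{\phi_1}|\cdot|\in\mathcal C$, the same step applies to the second coordinate conditionally on $\Lambda_{\phi_1}$, and then to each later coordinate. ∎

The quadratic case answers Question (Q1).

**Corollary 1 (Ridge as an average of lassos).** For Gaussian noise, independent Rayleigh variables $R_j$, and all $\mu\in(0,\infty)^p$,
$$
\mathbb E\,Z_{\rm las}\big(\sqrt{\mu_1}R_1,\dots,\sqrt{\mu_p}R_p\big)=\det\big(I+H\operatorname{diag}(\mu)^{-1}\big)^{1/2}.
$$

*Proof.* For the ridge penalty, $F(y)=\frac12y^\top(I+X\operatorname{diag}(\mu)^{-1}X^\top)^{-1}y+\frac n2\log2\pi$. Integrate, and apply Theorem 1. ∎

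In the variables $s_j=\lambda_j^2/2$, the left side is $\prod_j\mu_j^{-1}$ times the Laplace transform of $Z_{\rm las}$ at $(\mu_1^{-1},\dots,\mu_p^{-1})$. The lasso normalizing factor thus has a closed-form Laplace transform on every design.

For later use, consider $n=1$ with Gaussian noise. Up to its additive constant, $F$ is the infimal convolution of $t^2/2$ and the functions $\phi_j(t/|x_j|)$ with $x_j\neq0$. Lemma 1 gives
$$
Z=\sqrt{2/\pi}\;\mathbb E\max\big\{R^{-1},\,|x_1|\Lambda_{\phi_1}^{-1},\dots,|x_p|\Lambda_{\phi_p}^{-1}\big\}. \tag{3}
$$

### 2.3 Comparison of Penalties

**Definition 3 (Complexity order).** For $\phi,\psi\in\mathcal C$, write $\phi\preceq\psi$ if replacing $\phi$ by $\psi$ in one coordinate never decreases $Z$, whatever the design, the noise, and the other penalties in $\mathcal C$.

Although this definition ranges over all regression problems, it can be checked on the real line.

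**Theorem 2 (Characterization of the order).** The following are equivalent.

1. $\phi\preceq\psi$.
2. The replacement never decreases $Z$ when $n=1$, $p=2$, the noise is Gaussian, and the other penalty is a lasso.
3. $\mathbb E\max\{u,\Lambda_\phi^{-1}\}\le\mathbb E\max\{u,\Lambda_\psi^{-1}\}$ for all $u>0$.
4. $\displaystyle\int_{\{\phi\le s\}}e^{-\phi}\le\int_{\{\psi\le s\}}e^{-\psi}$ for all $s>0$.

*Proof.* Statement 1 contains statement 2, and statement 3 implies statement 1 by Lemma 2. To pass from 2 to 3, use (3) with $X=(\kappa,\kappa)$ and the other penalty $|t|/u$. Divide by $\kappa$ and let $\kappa\to\infty$. Dominated convergence applies because $R^{-1}$, $\Lambda_\phi^{-1}$ and $\Lambda_\psi^{-1}$ are integrable.

It remains to compare 3 and 4. The function $w_\phi=1/(\phi'\circ\phi^{-1})$ is nonincreasing. Put
$$
m_\phi(s)=\int_0^s w_\phi(t)e^{-t}dt=\frac12\int_{\{\phi\le s\}}e^{-\phi}.
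$$
For $u>0$ and $s\in[0,\infty]$,
$$
\mathbb E\max\{u,\Lambda_\phi^{-1}\}=\int_0^\infty\max\{u,w_\phi(t)\}e^{-t}dt\ \ge\ m_\phi(s)+ue^{-s}.
$$
Given $u$, equality holds at the point $s\in[0,\infty]$ where $w_\phi$ crosses $u$. Given $s\in(0,\infty)$, it holds at $u=w_\phi(s)$. Therefore
$$
\mathbb E\max\{u,\Lambda_\phi^{-1}\}=\sup_{s>0}\{m_\phi(s)+ue^{-s}\},\qquad
m_\phi(s)=\min_{u>0}\big\{\mathbb E\max\{u,\Lambda_\phi^{-1}\}-ue^{-s}\big\}.
$$
The first formula shows that 4 implies 3, and the second shows the converse. ∎

**Corollary 2 (Ratio criterion).** Suppose that $v(\phi)=v(\psi)$ and that $\phi^{-1}/\psi^{-1}$ is nondecreasing on $(0,\infty)$. Then $\phi\preceq\psi$. In particular, every subquadratic $\phi$ of volume $v$ satisfies
$$
2|t|/v\ \preceq\ \phi\ \preceq\ \pi t^2/v^2 .
$$
The first relation holds for every $\phi\in\mathcal C$ of volume $v$.

*Proof.* Put $D=\phi^{-1}-\psi^{-1}=(\phi^{-1}/\psi^{-1}-1)\psi^{-1}$, and let
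$$
\Delta(s)=m_\phi(s)-m_\psi(s)=\int_0^se^{-t}\,dD(t).
$$
Equality of the volumes means that $\Delta(\infty)=0$.

If $D(s)\le0$, then $D\le0$ on $[0,s]$, and $\Delta(s)=e^{-s}D(s)+\int_0^se^{-t}D(t)\,dt\le0$. If $D(s)>0$, then $D$ is nondecreasing on $[s,\infty)$, and $\Delta(s)=-\int_s^\infty e^{-t}\,dD(t)\le0$. Thus statement 4 of Theorem 2 holds.

For the last claims, both $2|t|/v$ and $\pi t^2/v^2$ have volume $v$. The ratio $s/\phi^{-1}(s)$ is nondecreasing by convexity, and $\phi^{-1}(s)/\sqrt s$ is nondecreasing when $\phi$ is subquadratic. ∎

Under Gaussian noise, the lasso remains the least complex penalty when nonconvex competitors are admitted.

**Theorem 3 (Minimality of the lasso).** Let the noise be Gaussian. Let $\phi_j:\mathbb R\to[0,\infty]$ be even Borel functions with $\phi_j(0)=0$ and $\int_{\mathbb R}e^{-\phi_j}\ge2/\lambda_j$. Then $Z(\phi_1,\dots,\phi_p)\ge Z_{\rm las}(\lambda)$ for every design.

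*Proof.* Let $K=\{r\in\mathbb R^n:|x_j^\top r|\le\lambda_j\text{ for all }j\}$. For $\sigma\in\{-1,0,1\}^p$ with support $S$, define the face
$$
K_\sigma=\{r:\ x_j^\top r=\sigma_j\lambda_j\ (j\in S),\ \ |x_j^\top r|<\lambda_j\ (j\notin S)\}.
$$
Assume first that $(x_j)_{j\in S}$ is linearly independent whenever $K_\sigma\neq\emptyset$. A dependence $\sum_{j\in S}a_jx_j=0$ would force $\sum_{j\in S}a_j\sigma_j\lambda_j=0$, so the assumption holds for $\lambda$ outside finitely many hyperplanes.

Projection onto $K$ writes each $y$ uniquely as
$$
y=r+\sum_{j\in S}\sigma_jt_jx_j,\qquad r\in K_\sigma,\quad t_j\ge0 .
$$
The face $K_\sigma$ is orthogonal to the vectors $x_j$, $j\in S$. Hence $dy=\sqrt{\det H_S}\,dr\,dt$, where $dr$ is the $(n-|S|)$-dimensional Hausdorff measure. In the infimum defining $F(y)$, insert $\theta_j=\sigma_jt_j$ for $j\in S$ and $\theta_j=0$ otherwise. This gives
$$
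Z(\phi_1,\dots,\phi_p)\ge\sum_\sigma\sqrt{\det H_S}\int_{K_\sigma}e^{-\rho(r)}dr\ \prod_{j\in S}\int_0^\infty e^{-\phi_j}. \tag{4}
$$
The inserted $\theta$ satisfies the optimality conditions of the lasso with weights $\lambda$. For that lasso, (4) is therefore an equality, with last factors $1/\lambda_j$. Since $\int_0^\infty e^{-\phi_j}\ge1/\lambda_j$, the claim follows.

For an exceptional $\lambda$, apply the result to nonexceptional $\lambda'\ge\lambda$, let $\lambda'\to\lambda$, and use Fatou's lemma. ∎

### 2.4 Upper Bound of LNML (uLNML)

To treat the loss and the penalty alike, we use a noiseless form of $Z$. For $B\in\mathbb R^{n\times N}$ of rank $n$ and $\phi_1,\dots,\phi_N\in\mathcal C$, put
$$
Q(y)=\min_{Bt=y}\sum_{k=1}^N\phi_k(t_k),\qquad J_B(\phi_1,\dots,\phi_N)=\int_{\mathbb R^n}e^{-Q}.
$$

**Lemma 3 (Noiseless comparison).** If $\phi_k\preceq\psi_k$ for all $k$, then $J_B(\phi_1,\dots,\phi_N)\le J_B(\psi_1,\dots,\psi_N)$.

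*Proof.* For design $B$ and noise $\mathcal N(0,\varepsilon I)$,
$$
(2\pi\varepsilon)^{n/2}Z=\int\exp\Big(-\min_z\Big\{Q(z)+\frac{\|y-z\|^2}{2\varepsilon}\Big\}\Big)dy .
$$
The function $Q$ is continuous and nonnegative, so the integrand decreases to $e^{-Q(y)}$ as $\varepsilon\downarrow0$. Apply Definition 3 to each coordinate in turn, and pass to the limit by dominated convergence. ∎

From now on, the coordinates of the noise are independent with density $e^{-\phi_0}/v(\phi_0)$, where $\phi_0\in\mathcal C$. Gaussian noise is the case $\phi_0(t)=t^2/2$. Writing $v_j=v(\phi_j)$, we define the new uLNML by
$$
\bar{\mathcal L}(y)=F(y)+\log\bar Z,\qquad
\bar Z=\det(I_n+AA^\top)^{1/2},\qquad
A=v_0^{-1}X\operatorname{diag}(v_1,\dots,v_p). \tag{5}
$$
The bound depends on the loss and the penalties only through their volumes.

**Theorem 4 (Upper bound of $Z$).** If $\phi_0,\phi_1,\dots,\phi_p$ are subquadratic, then $Z\le\bar Z$ for every design.

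*Proof.* With $B=[I_n,X]$, we have
$$
Z=v_0^{-n}J_B(\phi_0,\dots,\phi_0,\phi_1,\dots,\phi_p). \tag{6}
$$
By Corollary 2 and Lemma 3, replacing each $\phi_j$ by $\pi t^2/v_j^2$ does not decrease $J_B$. After this replacement, $Q(y)=\pi v_0^{-2}\,y^\top(I+AA^\top)^{-1}y$, and so $J_B=v_0^n\bar Z$. ∎

### 2.5 Gap between LNML and uLNML

To bound $Z$ from below, we use the reverse Brascamp–Lieb inequality of Barthe (1998) in the following form. Let unit vectors $u_k\in\mathbb R^n$ and numbers $\gamma_k>0$ satisfy $\sum_k\gamma_ku_ku_k^\top=I_n$. Then, for integrable $h_k:\mathbb R\to[0,\infty)$,
$$
\int^*_{\mathbb R^n}\sup\Big\{\prod_kh_k(s_k)^{\gamma_k}:\ y=\sum_k\gamma_ks_ku_k\Big\}dy\ \ge\ \prod_k\Big(\int h_k\Big)^{\gamma_k}, \tag{7}
$$
where $\int^*$ is the outer integral.

Let $c_1,\dots,c_p\in[0,1)$ be the diagonal entries of $A^\top(I+AA^\top)^{-1}A$, that is, the ridge leverage scores of the features. Their sum $d$ is an effective dimension, and $d\le\operatorname{rank}X$. We set $0\log(1/0)=0$.

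**Theorem 5 (Uniform gap bound).** Let $\phi_1,\dots,\phi_p$ be subquadratic. For Gaussian noise, every design and every $y$,
$$
0\le\bar{\mathcal L}(y)-\mathcal L(y)\le\frac12\sum_{j=1}^pc_j\log\frac1{c_j}\le\frac d2\log\frac pd\le\frac p{2e}. \tag{8}
$$
For any other subquadratic $\phi_0$, the gap lies between $0$ and $\frac d2\log\frac{ep}d\le\frac p2$.

*Proof.* The gap equals $\log(\bar Z/Z)$, which is nonnegative by Theorem 4.

Rescale each of the $n+p$ functions $\phi$ in (6) to $t\mapsto\phi(v(\phi)t)$. Call the results $\psi_k$; each has volume one. Let $b_k$ be the columns of $(I+AA^\top)^{-1/2}[I_n,A]$. A linear change of variables in (6) gives
$$
\frac Z{\bar Z}=\int\max\Big\{\prod_ke^{-\psi_k(t_k)}:\ y=\sum_kt_kb_k\Big\}dy,\qquad\sum_kb_kb_k^\top=I_n .
$$
Zero columns can be discarded. For the others, put
$$
\gamma_k=\|b_k\|^2\le1,\qquad u_k=b_k/\sqrt{\gamma_k},\qquad h_k(s)=\exp\{-\psi_k(\sqrt{\gamma_k}\,s)/\gamma_k\}.
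$$
Under the substitution $t_k=\sqrt{\gamma_k}\,s_k$, the last integral is the left side of (7).

Convexity and $\psi_k(0)=0$ give $\psi_k(\sqrt{\gamma_k}\,s)/\gamma_k\le\psi_k(s/\sqrt{\gamma_k})$, so $\int h_k\ge\sqrt{\gamma_k}$. If $\psi_k$ is quadratic, then $\int h_k=1$. Consequently,
$$
\log\frac{\bar Z}Z\le\frac12\sum_{k:\ \psi_k\text{ not quadratic}}\gamma_k\log\frac1{\gamma_k}.
$$
On the feature columns, the numbers $\gamma_k$ are the $c_j$. This proves the second inequality of (8). The remaining two follow because $c\log(1/c)$ is concave and at most $1/e$.

For non-Gaussian noise, the $n$ noise columns also contribute. Their $\gamma_k$ sum to $n-d$, and $\gamma\log(1/\gamma)\le1-\gamma$, so they add at most $d/2$. Finally, $d\log(ep/d)$ increases on $(0,p]$. ∎

For the lasso, neither the bound nor the gap estimate leaves much room for improvement.

**Corollary 3 (Optimal bound for the lasso).** For Gaussian noise,
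$$
Z_{\rm las}(\lambda)\le\bar Z=\det\Big(I+\frac2\pi H\operatorname{diag}(\lambda)^{-2}\Big)^{1/2}. \tag{9}
$$
Moreover:

(a) Let $X$ have rank $p$, and let $C,\alpha>0$. If $C\det(I+\alpha H\operatorname{diag}(\lambda)^{-2})^{1/2}$ bounds $Z_{\rm las}(\lambda)$ from above for all $\lambda$, then it is at least $\bar Z$ for all $\lambda$.

(b) If $p=kn$ for an integer $k\ge3$, then the supremum of $\log(\bar Z/Z_{\rm las})$ over $X\in\mathbb R^{n\times p}$ and $\lambda$ is $\frac n2\log k$.

*Proof.* Inequality (9) is Theorem 4 with $v_0=\sqrt{2\pi}$ and $v_j=2/\lambda_j$.

(a) Take $\lambda=(\varepsilon,\dots,\varepsilon)$. Since $Z_{\rm las}\ge1$, letting $\varepsilon\to\infty$ gives $C\ge1$. As $\varepsilon\to0$, every $c_j$ tends to $1$, so $Z_{\rm las}/\bar Z\to1$ by (8). This gives $C^2\alpha^p\ge(2/\pi)^p$. Thus $C^2\alpha^i\ge(2/\pi)^i$ for $i=0$ and $i=p$, and hence for all $i$ in between. The claim follows by comparing terms in
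$$
\det\big(I+\alpha H\operatorname{diag}(\lambda)^{-2}\big)=\sum_S\alpha^{|S|}\det H_S\prod_{j\in S}\lambda_j^{-2}.
$$

(b) We have $d\le n\le p/e$, and $d\log(p/d)$ increases on $(0,p/e]$. So (8) bounds the gap by $\frac n2\log k$.

For the converse, take $X=[I_n,\dots,I_n]$ and $\lambda_j=\varepsilon$. By the triangle inequality, duplicating a feature does not change the minimum of the lasso objective. Hence (3) gives
$$
Z_{\rm las}=\Big(\sqrt{2/\pi}\;\mathbb E\max\{R^{-1},\varepsilon^{-1}\}\Big)^n,\qquad\text{whereas}\qquad
\bar Z=\Big(1+\frac{2k}{\pi\varepsilon^2}\Big)^{n/2}.
$$
The ratio $\bar Z/Z_{\rm las}$ tends to $k^{n/2}$ as $\varepsilon\to0$. ∎

With $k=3$, part (b) gives gaps approaching $\frac{\log3}6\,p\approx0.1831p$. The general bound in (8) is $p/(2e)\approx0.1839p$.

### 2.6 Discussion

Miyaguchi and Yamanishi (2018) contrast two kinds of approximation. The error of the asymptotic formula of Rissanen (1996) vanishes as $n\to\infty$ but is not uniform in the penalty weights. The gap of their uLNML is uniform but need not vanish. Under Gaussian noise, (5) has both properties. Indeed, (8) is at most
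$$
\frac12\sum_j(1-c_j)=\frac12\operatorname{tr}(I_p+A^\top A)^{-1},
$$
which is $O(p/n)$ when the volumes and the eigenvalues of $H/n$ are bounded away from zero.

The logarithm of the lasso bound in (1) exceeds that of (9) by at least $\frac p2\log\frac{2e}\pi\approx0.274p$ and at most $p/2$. Its smallest possible gap is therefore larger than the largest possible gap of (9). Its gap is nevertheless at most $\frac p2(1+e^{-1})$, which supplies the missing $\ell_1$ guarantee for Gaussian regression.

The constant printed in their lasso corollary is $(e/2\pi)^{p/2}$. It omits a factor $2^p$ arising from $\int e^{-\lambda|t|}dt=2/\lambda$, which we restored in (1). That constant has no effect on the selected weights, whereas the factor $2/\pi$ inside (9) does.

Our results use the translation structure of regression with additive noise of known scale. They do not cover all upper-smooth losses, as the earlier bound does.

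## 3 Examples of uLNML

Applying the results only requires computing volumes and random slopes. We give three cases.

### 3.1 Elastic Net

The penalty $\phi(t)=\lambda|t|+\mu t^2/2$ is subquadratic and satisfies $(\phi')^2=\lambda^2+2\mu\phi$. With $\Phi$ the standard normal distribution function,
$$
\Lambda_\phi=\sqrt{\lambda^2+\mu R^2},\qquad
v(\phi)=2\sqrt{2\pi/\mu}\;e^{\lambda^2/(2\mu)}\,\Phi(-\lambda/\sqrt\mu).
$$
Under Gaussian noise, (5) is thus an analytic criterion for an elastic net with $2p$ free weights. It is within $p/(2e)$ of LNML everywhere.

### 3.2 Robust Regression

The Laplace, Huber and logistic noise densities all have subquadratic $\phi_0$. For least absolute deviations with a lasso penalty, $\phi_0(t)=|t|$ and $v_0=2$, so
$$
Z\le\det\big(I+H\operatorname{diag}(\lambda)^{-2}\big)^{1/2}.
$$
The gap is at most $p/2$ for every $n$, although neither the loss nor the penalty is differentiable or strongly convex.

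### 3.3 Bridge Penalties

For $q\ge1$, the penalty $\phi_q(t)=|2\Gamma(1+1/q)\,t|^q$ has volume one. For $q<r$, the ratio $\phi_q^{-1}(s)/\phi_r^{-1}(s)$ is proportional to $s^{1/q-1/r}$, so $\phi_q\preceq\phi_r$ by Corollary 2. At fixed volume, complexity is therefore nondecreasing in the exponent on every design.

The noiseless form of this statement is geometric. Let $\mathbb B_q^N$ be the unit $\ell_q$ ball of $\mathbb R^N$.

**Corollary 4 (Projections of $\ell_q$ balls).** For every orthogonal projection $P$ of rank $n$ on $\mathbb R^N$, the ratio $\operatorname{vol}_n(P\mathbb B_q^N)/\operatorname{vol}_n(\mathbb B_q^n)$ is nondecreasing in $q\in[1,\infty)$. In particular, it is at most one for $q\le2$.

*Proof.* Represent $P$ by an $n\times N$ matrix $B$ with orthonormal rows, and put $L=B\,\mathbb B_q^N$. When all penalties equal $\phi_q$, we have $Q(y)=(2\Gamma(1+1/q)\|y\|_L)^q$, where $\|\cdot\|_L$ is the norm with unit ball $L$. Hence
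$$
J_B(\phi_q,\dots,\phi_q)=\frac{\Gamma(1+n/q)\operatorname{vol}_n(L)}{(2\Gamma(1+1/q))^n}=\frac{\operatorname{vol}_n(L)}{\operatorname{vol}_n(\mathbb B_q^n)} .
$$
Lemma 3 gives the monotonicity, and the ratio equals one at $q=2$. ∎

## 4 Minimization of uLNML

The MDL-RS algorithm of Miyaguchi and Yamanishi (2018) minimizes uLNML alternately in $\theta$ and in the weights. Their analysis assumes that the logarithm of the normalizing bound is convex in the weights. For (5), this is automatic.

Let $\phi_j=\sum_k\lambda_kg_{jk}$ with $\lambda_k>0$. Suppose that each $g_{jk}$ is zero or subquadratic, and that at least one is nonzero for each $j$. Then every $\phi_j$ is subquadratic.

**Theorem 6 (Convexity and approximate optimality).** The function $\lambda\mapsto\log\bar Z$ is convex. Under Gaussian noise, a global minimizer $\lambda^\star$ of $\bar{\mathcal L}(y\mid\lambda)$ over any set $\mathbb A$ of weights satisfies
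$$
\mathcal L(y\mid\lambda^\star)\le\inf_{\lambda\in\mathbb A}\mathcal L(y\mid\lambda)+\frac p{2e}.
$$

*Proof.* By Hölder's inequality, each $v_j$ is log-convex in $\lambda$. Sums and products of log-convex functions are log-convex, and
$$
\bar Z^2=\sum_S\det H_S\prod_{j\in S}(v_j/v_0)^2
$$
has nonnegative coefficients. This proves the first claim. For the second, (8) gives, for every $\lambda\in\mathbb A$,
$$
\mathcal L(y\mid\lambda^\star)\le\bar{\mathcal L}(y\mid\lambda^\star)\le\bar{\mathcal L}(y\mid\lambda)\le\mathcal L(y\mid\lambda)+\frac p{2e}.\qquad∎
$$

When $\mathbb A$ is convex, both steps of MDL-RS are therefore convex problems. The joint problem need not be convex, and we make no claim that the algorithm reaches its global minimum.

## 5 Related Work

The closest earlier work falls into three groups.

### 5.1 Evaluation of the Normalizing Factor

Miyaguchi, Matsushima and Yamanishi (2017) optimize an $\ell_1$-penalized stochastic complexity by stochastic gradients, without evaluating it.

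Miyaguchi and Yamanishi (2019) treat $L$-upper smooth losses with a common lasso weight $\lambda$. They bound $\log Z$ by $p\log\big(1+\frac{2L}{e\lambda^2}e^{-\lambda^2/(2L)}\big)$. In regression, $L$ is the largest eigenvalue of $H$. This bound is smaller than ours when $\lambda$ is sufficiently large. Its gap is unbounded, however: as $\lambda\to0$ it grows like $2p\log(1/\lambda)$, while by (8) the true value grows like $\operatorname{rank}(X)\log(1/\lambda)$.

For a hard convex constraint under Gaussian noise, Mourtada (2023) identifies the normalizing factor with the Wills functional. The decomposition of the data space in the proof of Theorem 3 is the standard dual geometry of the lasso (Tibshirani and Taylor 2012).

### 5.2 Scale Mixtures and Comparison of Experiments

The Laplace density is a scale mixture of Gaussian densities (Andrews and Mallows 1974). The Bayesian evidence of the lasso is therefore an average of ridge evidences, as in Park and Casella (2008). Corollary 1 runs in the opposite direction. It cannot come from mixing priors, since mixtures of centered Laplace densities are convex on $(0,\infty)$ and the Gaussian density is not.

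For equal volumes, statement 4 of Theorem 2 says that the increasing map carrying the prior $e^{-\phi}/v$ to $e^{-\psi}/v$ is a contraction. This is the dispersive order, which also governs Lehmann's (1988) comparison of location experiments. The convexity of $Z_{\rm las}$ in each $1/\lambda_j$, visible in (2), is a functional form of a theorem of Rogers and Shephard (1958).

### 5.3 Volumes of Projections

Barthe and Naor (2002) proved Corollary 4 for hyperplanes, as a counterpart of the theorem of Meyer and Pajor (1988) on sections. Their proof uses the convex order, and the absolute values of their random variables are, up to scale, the random slopes of $|t|^q$. Theorem 1 can be viewed as extending their formula to arbitrary rank, arbitrary even convex penalties, and noisy data. We do not know a published proof of Corollary 4 in higher codimension.

Ivanov (2021) proved the comparison between $q=1$ and $q=2$ for $n=2,3$. To our recollection, he has since announced it in all dimensions, by comparing the simplices of a triangulation with the Gaussian measures of their cones. We claim no priority for that case, and the proof of Theorem 3 is a noisy relative of that idea. The use of (7) to bound volumes of projections from below is due to Barthe (2001). The lower bound in Theorem 5 adapts his argument.

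## 6 Concluding Remarks

We have shown that, in regression with log-concave noise, the lasso determines the LNML normalizing factor of every separable penalty with components in $\mathcal C$. This explains the determinant shared by the ridge and lasso bounds and characterizes the complexity order of penalties. It also yields a uLNML whose gap is controlled on all designs, including those with more features than observations.

Three problems remain open. The best constant $c$ in a gap bound $cp$ lies between $(\log3)/6$ and $1/(2e)$, and we have not determined it. We do not know whether group and nuclear-norm penalties, or generalized linear models, admit similar representations. Finally, our guarantees concern code length, and the effect of the new criterion on test error has yet to be measured.
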